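\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools,mathrsfs}

\newcommand{\re}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\qmod}[1]{\mathrm{QM}[#1]}
\newcommand{\st}{\mathit{s.t.}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title[A Short Proof for SOS-Convex DRO]
{A Short Proof of Moment-SOS Exactness for SOS-Convex
Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns a theorem of Nie and Zhong, by which a Moment-SOS
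algorithm solves SOS-convex distributionally robust optimization problems.
We prove it by one chain of inequalities. The original proof imports a Jensen
inequality and the flat truncation theorem. We prove both, the first from the
second derivative of a univariate polynomial and the second from one vanishing
determinant. Only calculus and linear algebra are used. The argument also shows
that a dual cone hypothesis in the theorem is unnecessary when the moment
constraints are convex.
\end{abstract}

\maketitle

\section{Introduction}

In distributionally robust optimization (DRO), a decision
$x=(x_1,\ldots,x_n)$ must satisfy a constraint in expectation, for every
admissible distribution of a random vector $\xi=(\xi_1,\ldots,\xi_p)$.
We consider the problem
\begin{equation}\label{eq:dro}
\left\{\begin{array}{cl}
\min\limits_{x\in X} & f(x)\\
\st & \E_\mu[h(x,\xi)]\ge 0\quad\text{for all }\mu\in\mc{M},
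\end{array}\right.
\end{equation}
with polynomials $f,h$ and optimal value $f_{min}$. Two polynomial tuples
$c=(c_1,\ldots,c_m)$ and $g=(g_1,\ldots,g_{m_1})$ define the sets
\[
X=\{x\in\re^n: c(x)\ge0\},\qquad S=\{\xi\in\re^p: g(\xi)\ge 0\}.
\]
Let $d$ be the degree of $h$ in $\xi$, and let $[\xi]_d$ list the monomials of
degree at most $d$. For a given set $Y$, the ambiguity set consists of the
Borel measures
\[
\mc{M}=\{\mu:\ \supp(\mu)\subseteq S,\ \E_\mu([\xi]_d)\in Y\}.
\]
We call \eqref{eq:dro} \emph{SOS-convex} if $f$, all $-c_i$, and all
$-\E_\mu[h(x,\xi)]$ with $\mu\in\mc{M}$ are SOS-convex polynomials in $x$
(see Section~\ref{sec:prelim}).

Moments and sums of squares (SOS) are applied to DRO in
\cite{KKP,LW,NYZZ,YYZ}, and to robust SOS-convex programs in \cite{JLV}.
The case where $h$ is linear in $x$ is treated in \cite{NYZZ}. For polynomial
$h$, Nie and Zhong \cite{NZ} give a Moment-SOS algorithm. Their main theorem
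\cite[Theorem~4.3]{NZ} says that, if the algorithm terminates on an SOS-convex
problem, then its output is a global optimizer. It assumes a zero duality gap
and the dual cone identity \eqref{eq:Kdual} below.

Their proof passes through three intermediate optimization problems and the
dual of one of them, linked by \cite[Theorems~3.2, 3.4, 4.2]{NZ}. It also
imports two results. The first is Lasserre's Jensen inequality
\cite[Theorem~2.6]{Las}, which rests on a lemma of Helton and Nie \cite{HN}
about integrals of SOS matrix polynomials. The second is the theorem of Curto
and Fialkow \cite{CF} that flat moment data come from a measure on $S$. The
proofs in \cite{CF,Lau} rely on extending the data to higher degrees. The
shortest earlier proofs known to us use a finite Gelfand--Naimark--Segal (GNS)
construction instead; see \cite[Theorem~2]{PNA} for noncommuting variables and
\cite{LQ} for commuting ones.

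\subsection*{Contributions}

We compare the output $x^*$ directly with an arbitrary feasible point $x$.
If $w^*$ and $(\gamma^*,y^*)$ are the primal and dual data at termination,
the proof is the chain
\[
f(x^*)\ \le\ \langle f,w^*\rangle\ =\ \gamma^*\ \le\
f(x)-\langle h(x,\cdot),y^*\rangle\ \le\ f(x).
\]
The two middle steps are the zero gap and dual feasibility. The two outer steps
are where the imported results enter, and we prove those in full. The
simplifications are the following.

\begin{itemize}
\item No equivalence between intermediate problems is needed. As a result,
\eqref{eq:Kdual} can be dropped from the main theorem when $Y$ is convex. This
covers every $Y$ defined by linear, second-order and semidefinite constraints.

\item The Jensen inequality is reduced to the convexity of one univariate
polynomial. The Helton--Nie lemma is not used.

\item The measure is read off from a single determinant identity. There is no
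extension of the moments, no ideal theory, and no GNS space on which operators
must be shown to be well defined and self-adjoint.
\end{itemize}

The same lemmas give the tightness of the conic relaxation
\cite[Theorem~3.4]{NZ} and the rank-one criterion for nonconvex problems
\cite[Theorem~4.4]{NZ}. The deepest fact we quote is that commuting real
symmetric matrices are diagonalized by a common orthogonal matrix.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:relax} treats the
relaxation in $x$, and Section~\ref{sec:alg} proves the main theorem.
Section~\ref{sec:ex} has an example on the role of the hypotheses, and
Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Notation}
We follow the notation of \cite{NZ}. The definitions are written for $(\xi,g)$
and apply equally to $(x,c)$. Let $\re[\xi]_d$ be the space of real polynomials
of degree at most $d$, and let $\N^p_d$ be the set of their exponents. A vector
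$y\in\re^{\N^p_d}$ acts on $q=\sum_\alpha q_\alpha\xi^\alpha\in\re[\xi]_d$ by
$\langle q,y\rangle=\sum_\alpha q_\alpha y_\alpha$. Thus
$\langle q,[u]_d\rangle=q(u)$ for $u\in\re^p$. For a longer vector $z$, we write
$z|_d$ for its part indexed by $\N^p_d$.

The cone $\qmod{g}_{2k}$ consists of the finite sums of polynomials of the form
$q^2$ or $g_iq^2$, each of degree at most $2k$. Its members are nonnegative on
$S$. Its dual cone is
\[
\mathscr{S}[g]_{2k}\coloneqq\{z\in\re^{\N^p_{2k}}:\
\langle\sigma,z\rangle\ge0\ \text{ for all }\sigma\in\qmod{g}_{2k}\}.
\]
For $s\le k$, the moment matrix $M_s[z]$ is the matrix of the bilinear form
$(a,q)\mapsto\langle aq,z\rangle$ on $\re[\xi]_s$, in the monomial basis. The
membership $z\in\mathscr{S}[g]_{2k}$ says exactly that $M_k[z]$ and the
localizing matrices $L^{(k)}_{g_i}[z]$ of \cite{NZ} are positive semidefinite
(psd).

A polynomial $\varphi\in\re[x]$ is \emph{SOS-convex} if $\nabla^2\varphi=BB^T$
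for a matrix polynomial $B$. If $\deg\varphi\le 2t$, then $\deg B\le t-1$,
because the leading forms of the squares on the diagonal of $BB^T$ cannot
cancel.

We use three cones in $\re[\xi]_d$:
\begin{align*}
\mathscr{P}_d(S)&\coloneqq\{q:\ q\ge 0\text{ on }S\},\\
Y^*&\coloneqq\{q:\ \langle q,y\rangle\ge0\text{ for all }y\in Y\},\\
K^*&\coloneqq\{q:\ \E_\mu[q]\ge 0\text{ for all }\mu\in\mc{M}\}.
\end{align*}
The robust constraint in \eqref{eq:dro} reads $h(x,\cdot)\in K^*$. The inclusion
$\mathscr{P}_d(S)+Y^*\subseteq K^*$ is immediate from the definition of
$\mc{M}$. The hypothesis \cite[(3.5)]{NZ} is the equality
\begin{equation}\label{eq:Kdual}
K^*=\mathscr{P}_d(S)+Y^*.
\end{equation}
Finally, $\cone(Y)$ is the set of nonnegative linear combinations of points of
$Y$.

\section{The relaxation of the robust constraint}\label{sec:relax}

Let $t\ge1$ be the least integer such that $f$, $c$ and $h$ have degree at most
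$2t$ in $x$. Write $h=\sum_\beta h_\beta(x)\xi^\beta$. For
$w\in\re^{\N^n_{2t}}$, put
\[
\pi(w)\coloneqq(\langle x_1,w\rangle,\ldots,\langle x_n,w\rangle),\qquad
h^w(\xi)\coloneqq\sum_\beta\langle h_\beta,w\rangle\,\xi^\beta .
\]
In \cite{NZ}, $h^w$ is written $(Hw)^T[\xi]_d$. The linear conic relaxation of
\eqref{eq:dro} is
\begin{equation}\label{eq:conic}
\left\{\begin{array}{cl}
\min\limits_w & \langle f,w\rangle\\
\st & h^w\in\mathscr{P}_d(S)+Y^*,\\
& w_0=1,\ w\in\mathscr{S}[c]_{2t}.
\end{array}\right.
\end{equation}

\subsection{Jensen's inequality}

The next lemma is due to Lasserre \cite{Las}. He expands $\varphi$ at $\pi(w)$
and shows that the Taylor remainder is SOS. We expand at the same point, but
apply $w$ first, so that only the sign of a number has to be checked.

\begin{lemma}\label{lem:jensen}
If $\varphi\in\re[x]_{2t}$ is SOS-convex, $w_0=1$ and $M_t[w]\succeq0$, then
$\varphi(\pi(w))\le\langle\varphi,w\rangle$.
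\end{lemma}

\begin{proof}
Write $\nabla^2\varphi=BB^T$, $v=\pi(w)$ and $x_\tau=v+\tau(x-v)$. The
univariate polynomial $\psi(\tau)=\langle\varphi(x_\tau),w\rangle$ satisfies
\[
\psi'(0)=\nabla\varphi(v)^T(\pi(w)-v)=0,\qquad
\psi''(\tau)=\big\langle\,\|B(x_\tau)^T(x-v)\|^2,\,w\big\rangle\ge0 .
\]
The last inequality holds since $B(x_\tau)^T(x-v)$ has degree at most $t$ in
$x$. Hence $\varphi(v)=\psi(0)\le\psi(1)=\langle\varphi,w\rangle$.
\end{proof}

\subsection{Projection to the decision variable}

We apply the lemma as in \cite{Las,NZ}. Only part (i) below is needed for the
main theorem. Part (ii) is the tightness conclusion of
\cite[Theorem~3.4]{NZ}.

\begin{theorem}\label{thm:proj}
Let \eqref{eq:dro} be SOS-convex.
\begin{enumerate}
\item[(i)] If $w$ is feasible for \eqref{eq:conic}, then $\pi(w)$ is feasible
for \eqref{eq:dro} and $f(\pi(w))\le\langle f,w\rangle$.
\item[(ii)] If \eqref{eq:Kdual} holds, then \eqref{eq:conic} has optimal value
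$f_{min}$, and $\pi$ maps its set of optimizers onto that of \eqref{eq:dro}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Lemma~\ref{lem:jensen} gives $f(\pi(w))\le\langle f,w\rangle$ and, for all
$i$ and all $\mu\in\mc{M}$,
\[
c_i(\pi(w))\ge\langle c_i,w\rangle\ge0,\qquad
\E_\mu[h(\pi(w),\xi)]\ge\big\langle\E_\mu[h(x,\xi)],w\big\rangle
=\E_\mu[h^w]\ge0 .
\]

(ii) If $x$ is feasible for \eqref{eq:dro}, then \eqref{eq:Kdual} makes
$[x]_{2t}$ feasible for \eqref{eq:conic}. It has objective value $f(x)$ and
projection $x$. Together with (i), this gives both claims.
\end{proof}

\section{The Moment-SOS Algorithm}\label{sec:alg}

Put $d_2\coloneqq\max\{1,\lceil\deg(g)/2\rceil\}$ and
$d_0\coloneqq\max\{\lceil d/2\rceil,d_2\}$. The customary bound $d_2\ge1$ is
implicit in \cite{NZ}. It matters only for constant $g$, where the rank test
below would otherwise be vacuous. For $k\ge d_0$, the primal-dual pair
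\cite[(4.3)--(4.4)]{NZ} is
\begin{equation}\label{eq:primal}
\left\{\begin{array}{cl}
\min\limits_w & \langle f,w\rangle\\
\st & h^w\in(\qmod{g}_{2k}\cap\re[\xi]_d)+Y^*,\\
& w_0=1,\ w\in\mathscr{S}[c]_{2t},
\end{array}\right.
\end{equation}
\begin{equation}\label{eq:dual}
\left\{\begin{array}{cl}
\max\limits_{(\gamma,y,z)} & \gamma\\
\st & f(x)-\langle h(x,\cdot),y\rangle-\gamma\in\qmod{c}_{2t},\\
& y=z|_d\in\cone(Y),\ z\in\mathscr{S}[g]_{2k}.
\end{array}\right.
\end{equation}
Every feasible point of \eqref{eq:primal} is feasible for \eqref{eq:conic}.

\begin{algorithm}[Nie and Zhong]\label{alg}
Start from $k=d_0$ and $k_1=\lceil(d+1)/2\rceil$, with a generic SOS polynomial
$R\in\re[\xi]_{2k_1}$.
\begin{description}
\item[Step 1] Compute optimizers $w^*$ of \eqref{eq:primal} and
$(\gamma^*,y^*,z^*)$ of \eqref{eq:dual}.
\item[Step 2] Compute a minimizer $\hat z$ of $\langle R,\cdot\rangle$ on
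$\{z\in\mathscr{S}[g]_{2k_1}: z|_d=y^*\}$. If this set is empty, raise $k$ by
one and return to Step~1.
\item[Step 3] Look for an integer $s\in[d_0,k_1]$ with
$\rank M_s[\hat z]=\rank M_{s-d_2}[\hat z]$. If there is none, raise $k_1$ by
one and return to Step~2.
\item[Step 4] Return $x^*=\pi(w^*)$.
\end{description}
\end{algorithm}

\subsection{The rank test}

The next lemma is due to Curto and Fialkow \cite{CF}. Two ideas in our proof
are borrowed. Finding the atoms as joint eigenvalues of symmetric
multiplication matrices is the idea of Gaussian cubature and of the GNS proofs
\cite{LQ,PNA}; such matrices are written in an orthogonal basis in
\cite[Proposition~6.1]{AM}, to extract minimizers. Locating the atoms by
interpolation polynomials of low degree is Laurent's idea \cite{Lau}. The
saving is that all the required properties follow by substitution into the
Parseval identity \eqref{eq:parseval}.

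\begin{lemma}\label{lem:flat}
Let $z\in\mathscr{S}[g]_{2k}$ and $d_2\le s\le k$. If
$\rank M_s[z]=\rank M_{s-d_2}[z]=r$, then
$z|_{2s}=\sum_{j=1}^r\theta_j[u_j]_{2s}$ for some $u_j\in S$ and
$\theta_j\ge0$.
\end{lemma}

\begin{proof}
If $r=0$, then $z|_{2s}=0$, so let $r\ge1$. Write $\ell(q)=\langle q,z\rangle$,
and apply $\ell$ to matrices entrywise. Since $M_{s-d_2}[z]$ is psd of rank
$r$, there is a column $b=(b_1,\ldots,b_r)^T$ of polynomials of degree at most
$s-d_2$ with $\ell(bb^T)=I_r$. For $a,q\in\re[\xi]_s$, the matrix
\[
\begin{bmatrix} I_r&\ell(bq)\\ \ell(ab^T)&\ell(aq)\end{bmatrix}
\]
has size $r+1$ and equals $P^TM_s[z]Q$, where $P$ and $Q$ hold the coefficients
of $(b,a)$ and $(b,q)$. So its determinant is zero, that is,
\begin{equation}\label{eq:parseval}
\ell(aq)=\sum_{j=1}^r\ell(ab_j)\,\ell(b_jq)\qquad(a,q\in\re[\xi]_s).
\end{equation}

Consider the symmetric matrices $A_i=\ell(\xi_ibb^T)$. The entries of $\xi_ib$
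have degree at most $s$, so \eqref{eq:parseval} gives
$A_iA_{i'}=\ell(\xi_i\xi_{i'}bb^T)=A_{i'}A_i$. Multiplying $b$ by an orthogonal
matrix preserves $\ell(bb^T)=I_r$ and \eqref{eq:parseval}. We may therefore
assume that $A_i=\diag(u_{1i},\ldots,u_{ri})$ for all $i$. Put
$u_j=(u_{j1},\ldots,u_{jp})$.

With $a=\xi_ib_j$, the identity \eqref{eq:parseval} becomes
$\ell(b_j\xi_iq)=u_{ji}\,\ell(b_jq)$. Removing the variables of a monomial one
at a time, we get
\begin{equation}\label{eq:eval}
\ell(b_jq)=\ell(b_j)\,q(u_j)\qquad(q\in\re[\xi]_s).
\end{equation}
Thus \eqref{eq:parseval} reads $\ell(aq)=\sum_j\theta_j\,a(u_j)q(u_j)$, with
$\theta_j=\ell(b_j)^2$. The products $aq$ span $\re[\xi]_{2s}$, so
$z|_{2s}=\sum_j\theta_j[u_j]_{2s}$.

Finally, \eqref{eq:eval} with $q=b_l$ shows that $\ell(b_j)b_l(u_j)$ is $1$ for
$j=l$ and $0$ otherwise. Since $\deg(g_ib_l^2)\le2s$, we have
\[
0\le\ell(g_ib_l^2)=\sum_{j=1}^r\big(\ell(b_j)b_l(u_j)\big)^2g_i(u_j)=g_i(u_l)
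\]
for all $i,l$. Hence every $u_l$ lies in $S$.
\end{proof}

\subsection{The SOS-convex case}

We now prove the main theorem. Its last sentence, under the hypothesis
\eqref{eq:Kdual}, is \cite[Theorem~4.3]{NZ}.

\begin{theorem}\label{thm:main}
Let \eqref{eq:dro} be SOS-convex. Assume that \eqref{eq:Kdual} holds or that
$Y$ is convex. If Algorithm~\ref{alg} terminates, then $x^*$ is feasible for
\eqref{eq:dro} and
\begin{equation}\label{eq:sandwich}
\gamma^*\le f_{min}\le f(x^*)\le\langle f,w^*\rangle .
\end{equation}
In particular, if \eqref{eq:primal}--\eqref{eq:dual} have no duality gap, then
$x^*$ is a global optimizer of \eqref{eq:dro}.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:proj}(i), $x^*$ is feasible and
$f(x^*)\le\langle f,w^*\rangle$. It remains to show that $\gamma^*\le f(x)$ for
each feasible point $x$ of \eqref{eq:dro}. Evaluating the first constraint of
\eqref{eq:dual} at $x\in X$ gives
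\[
f(x)-\gamma^*\ge\langle h(x,\cdot),y^*\rangle ,
\]
so it suffices to see that the right side is nonnegative. We have
$y^*\in\cone(Y)$. By Lemma~\ref{lem:flat} and $2s\ge d$, the vector
$y^*=\hat z|_d$ is also the moment vector of a measure $\nu$ on $S$.

If \eqref{eq:Kdual} holds, then $h(x,\cdot)\in\mathscr{P}_d(S)+Y^*$, and $y^*$
is nonnegative on both cones. If $Y$ is convex, then either $y^*=0$, or
$y^*/\lambda\in Y$ for some $\lambda>0$. In the latter case
$\mu=\nu/\lambda$ belongs to $\mc{M}$, so
$\langle h(x,\cdot),y^*\rangle=\lambda\,\E_\mu[h(x,\xi)]\ge0$.
\end{proof}

\subsection{The non-SOS-convex case}

The bound $\gamma^*\le f_{min}$ did not use SOS-convexity. This gives
\cite[Theorem~4.4]{NZ} as well.

\begin{theorem}\label{thm:rank1}
Theorem~\ref{thm:main} remains true if the SOS-convexity of \eqref{eq:dro} is
replaced by the condition $\rank M_t[w^*]=1$.
\end{theorem}

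\begin{proof}
Since $w^*_0=1$, the matrix $M_{t-1}[w^*]$ also has rank one. Apply
Lemma~\ref{lem:flat} to $w^*$, with no constraining polynomials and $d_2=1$.
It gives $w^*=\theta[u]_{2t}$, and the entries of degree at most one show that
$\theta=1$ and $u=x^*$. Hence $f(x^*)=\langle f,w^*\rangle$,
$c_i(x^*)=\langle c_i,w^*\rangle\ge0$ and $h(x^*,\cdot)=h^{w^*}\in K^*$.
The proof of $\gamma^*\le f_{min}$ is unchanged.
\end{proof}

\section{An Example}\label{sec:ex}

The identity \eqref{eq:Kdual} can fail even when $S$ and $Y$ are compact and
convex. So Theorem~\ref{thm:main} covers problems that
\cite[Theorem~4.3]{NZ} does not.

\begin{example}
Let $n=p=1$, $d=2$, $f=x$, $c=1-x^2$, $g=1-\xi^2$ and
\[
Y=\{(1,y_1,0):\ |y_1|\le1\}.
\]
Then $\mc{M}$ contains only the Dirac measure at $0$, and
$Y^*=\{q: q(0)\ge|q'(0)|\}$. If $q\in\mathscr{P}_2(S)+Y^*$ vanishes at $0$, then
so do both of its summands, and hence $q'(0)=0$. As $\xi\in K^*$, the identity
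\eqref{eq:Kdual} fails.

Every feasible $y$ of \eqref{eq:dual} has the form $(y_0,0,0)$ with $y_0\ge0$.
Its only extension in $\mathscr{S}[g]_4$ is $(y_0,0,0,0,0)$, which passes the
rank test. So Algorithm~\ref{alg} stops at $k=1$ in both of the following
SOS-convex cases.

(i) Let $h=\frac14-x^2+\xi^2$. The point $w=(1,-\frac12,\frac14)$ is feasible
for \eqref{eq:primal}. The choice $\gamma=-\frac12$, $y=z=(1,0,0)$ is feasible
for \eqref{eq:dual}, because $x-(\frac14-x^2)+\frac12=(x+\frac12)^2$. There is
no gap, and by Theorem~\ref{thm:main} the output is the optimizer
$x^*=-\frac12$.

(ii) Let $h=x\xi+\xi^2$. All of $X$ is feasible, so $f_{min}=-1$. Also
$\gamma^*=-1$, because $x+1=\frac12(x+1)^2+\frac12(1-x^2)$. However,
$h^w=w_1\xi+\xi^2$, so both \eqref{eq:conic} and \eqref{eq:primal} force
$w_1=0$ and have optimal value $0$. Thus $x^*=0$, and the error
$f(x^*)-f_{min}$ equals the duality gap. This shows that the bound
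\eqref{eq:sandwich} is sharp, and that \eqref{eq:Kdual} cannot be dropped from
Theorem~\ref{thm:proj}(ii).
\end{example}

\section{Conclusions and discussions}\label{sec:con}

The main theorem of \cite{NZ} follows from Lemmas~\ref{lem:jensen} and
\ref{lem:flat} by evaluating the dual constraint at a feasible point. That last
step is the weak duality argument of \cite[Theorem~4.2]{NZ}, applied to
\eqref{eq:dro} itself instead of its conic relaxation. The statements of both
lemmas are known, and our proof of the second is a shortened form of the GNS
argument rather than a different mechanism. What is gained is a complete
elementary proof with fewer steps and a weaker hypothesis.

The proof of \eqref{eq:sandwich} uses only that $w^*$, $(\gamma^*,y^*,z^*)$ and
$\hat z$ are feasible and that $\hat z$ passes the rank test. The bound
therefore holds for any $R$, and for feasible points that are not optimal. As
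in \cite{NZ}, termination of the algorithm is a hypothesis. For $h$ linear in
$x$, convergence results can be found in \cite{NYZZ}.

\end{document}
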